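# Fisher-Rao Means of Heteroscedastic Signals: Collapse to Pure Noise and a Phase Transition in Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*—A batch of heteroscedastic signals in white Gaussian noise is described by a subspace and a vector of powers. Such descriptors have been clustered with a decoupled Riemannian metric, adopted as a tractable substitute for the Fisher information metric. This paper asks what the Fisher metric itself would do. We first reduce its distance to a convex problem, and give a closed form that is accurate within the sharp factor $\sqrt3$. We then show that the Fisher-Rao mean of arbitrarily strong signals can be exactly the pure noise distribution, and we characterize when this happens. The main result is a phase transition for *K-means* applied to maximum likelihood descriptors in high dimension. Above an explicit SNR, Fisher-Rao clustering recovers the classes. Below it, all but a bounded number of batches fall in one cluster centered on pure noise. This threshold diverges as the signals become impulsive, whereas the decoupled metric recovers the classes on both sides of it.**

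***Index Terms*—Probabilistic PCA, Heteroscedastic data, Fisher-Rao distance, Sticky means, Clustering, Phase transition**

## I. Introduction

Probabilistic PCA [1] represents data as a low-rank Gaussian signal in white noise. When the signal power fluctuates, each sample can be given its own unknown power factor, called a texture [2], [3]. A batch of samples is then summarized by a subspace and a vector of textures.

Collas *et al.* [4] derived the Fisher information metric (FIM) of this model and used it for estimation and performance bounds. They regard it as the optimal metric for the model, but list its distance as unknown [4, Table I]. Their *K-means++* therefore relies on a decoupled metric, presented as a compromise. Likelihood-based clustering has since been studied for heteroscedastic noise [5].

Two other lines of work are relevant. The first concerns Fisher-Rao distances: closed forms are collected in [6], general bounds are given in [7], and warped product structures are exploited in [8]. The second concerns means on singular spaces, which can *stick* to a singularity. This was established for open books [9] and planar cones [10], and studied under upper curvature bounds in [11].

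Yet these works leave a simple question open: *what would be gained by clustering with the FIM itself?* We show that it can destroy information that the substitute retains. To our knowledge, stickiness has not been identified for a Fisher-Rao mean, nor shown to produce a recovery threshold in clustering. There are three contributions.

i) *Distance:* we show that the Fisher-Rao distance can be evaluated by convex programming. We also give a closed-form distance within a factor $\sqrt3$ of it, and prove that this constant is optimal.

ii) *Means:* we give a necessary and sufficient condition for the Fisher-Rao mean to be pure noise. The smallest number of batches for which this can occur is six for homoscedastic signals and three for heteroscedastic ones, whatever the rank.

iii) *Clustering:* for maximum likelihood estimates (MLE) from short batches in high dimension, we determine the exact signal-to-noise ratio (SNR) at which Fisher-Rao *K-means* passes from collapse to recovery.

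Section II sets up the model. Sections III, IV and V treat distances, means and clustering, respectively. All proofs are in the Appendix.

## II. Model and parameter space

### A. Signal model and Fisher metric

A batch consists of $n$ independent vectors

$$x_i\sim\mathbb{C}\mathcal N(0,\,I_p+\tau_iP),\tag{1}$$

where $\tau_i>0$, and $P=UU^H\in\mathrm{Gr}_{p,k}$ is an orthogonal projector of rank $k<p$. By [4, Prop. 1], the squared Fisher norm of a tangent vector $(\xi_U,\xi_\tau)$ with $U^H\xi_U=0$ is

$$2\sum_i\frac{\tau_i^2}{1+\tau_i}\,\|\xi_U\|_F^2+k\sum_i\frac{(\xi_\tau)_i^2}{(1+\tau_i)^2}.$$

Set $r_i=\frac12\log(1+\tau_i)$, and write parameters as $\theta=(P,r)$. After division by the constant $4k$, the FIM becomes

$$\|dr\|^2+f(r)\,d\alpha^2,\qquad f(r)=\sum_i\sinh^2r_i,\tag{2}$$

where $d\alpha$ is $\sqrt{2/k}$ times the length element of $\mathrm{Gr}_{p,k}$.

If $P$ and $Q$ have principal angles $\vartheta_1,\dots,\vartheta_k$, their distance for $d\alpha$ is

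$$\varphi(P,Q)=\Big(\frac2k\sum_l\vartheta_l^2\Big)^{1/2}\le\frac{\pi}{\sqrt2}.$$

The functions $\arccos^2c$ and $\arccos^2\sqrt c$ are decreasing and convex on $[0,1]$, because $x/\sin x$ increases on $(0,\pi)$. In particular,

$$\varphi(P,Q)\ge\sqrt2\arccos\sqrt{\mathrm{Tr}(PQ)/k}.\tag{3}$$

### B. The pure noise point

Zero textures lie at finite distance for (2), and the MLE can produce them. We therefore allow $r\in[0,\infty)^n$. All pairs $(P,0)$ describe the same distribution and are identified with one point $\theta_0$, called *pure noise*.

The Fisher-Rao distance $d$ is the infimum of the lengths of Lipschitz paths for (2). Allowing zero textures does not change the distance between points with positive textures, since a path can be moved slightly off the boundary.

For $a,b\ne0$, the *angle* between $c=(Q,a)$ and $\theta=(P,b)$ is

$$\psi(c,\theta)=\Big(\arccos^2\frac{a^Tb}{\|a\|\|b\|}+\varphi(P,Q)^2\Big)^{1/2}\le\frac{\sqrt3\,\pi}{2}.\tag{4}$$

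The collapse studied below occurs because this angle can be obtuse.

## III. Fisher-Rao distance

### A. Reduction to one angle

Let $D(a,b,\varphi)$ be the infimum of the lengths, for (2), of the paths $(r,\alpha)$ from $(a,0)$ to $(b,\varphi)$ in $[0,\infty)^n\times\mathbb R$.

**Proposition 1** (Reduced distance)**.** *For $c=(Q,a)$ and $\theta=(P,b)$, we have $d(c,\theta)=D(a,b,\varphi(P,Q))$. Moreover:*

1) *$D(0,b,\varphi)=\|b\|$. The function $D$ is $1$-Lipschitz in $a$ and in $b$. It is nondecreasing and $\sqrt{f(a)}$-Lipschitz in $\varphi\ge0$.*

2) *$D$ is convex in $(a,b)$, and $D^2-\|b\|^2$ is convex in $b$.*

3) *For $a,b\neq0$ and $\psi=\psi(c,\theta)$,*

$$D(a,b,\varphi)^2\ge\|a\|^2+\|b\|^2-2\|a\|\|b\|\cos\psi,\tag{5}$$

$$D(sa,b,\varphi)=\|b\|-s\|a\|\cos\psi+o(s)\quad\text{as }s\downarrow0.\tag{6}$$

*Proof.* See Appendix A. □

### B. Closed-form approximation

For $n=1$, (2) is the hyperbolic metric in polar coordinates. This suggests combining the $n$ one-sample distances into the distance

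$$\delta(a,b,\varphi)=\Big(\sum_i\delta_i^2\Big)^{1/2},\qquad\cosh\delta_i=\cosh a_i\cosh b_i-\sinh a_i\sinh b_i\cos\varphi.$$

Lower bounds obtained from such embeddings are classical [7], [12]. Here there is also an upper bound that is uniform in all parameters.

**Proposition 2** (Approximation of the distance)**.** *We have*

$$\delta\le D\le\sqrt3\,\delta,\tag{7}$$

*and no constant smaller than $\sqrt3$ is valid for all $n$. Furthermore, let $a,b\in[0,R]^n$, and let $D_J$ be the minimum of the convex function $\sum_{j=1}^J\delta(r^{j-1},r^j,\varphi/J)$ over $r^j\in[0,R]^n$, with $r^0=a$ and $r^J=b$. Then*

$$D_J\le D\le\Big(1+\frac{\varphi\cosh R}{J}\Big)D_J.\tag{8}$$

*Proof.* See Appendix B. □

Thus one SVD and one convex program give the distance to any prescribed relative accuracy.

## IV. Fisher-Rao means

### A. Collapse criterion

Let $\theta_m=(P_m,b_m)$, $1\le m\le M$, be descriptors with $b_m\neq0$. A *mean* is a minimizer of $V(c)=\frac1M\sum_md^2(c,\theta_m)$. Means exist by compactness. We say that the set *collapses* if $\theta_0$ is its only mean. In that case $V$ has no minimizer on the manifold of [4], where textures are positive.

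**Proposition 3** (Collapse criterion)**.** *Let*

$$\Lambda=\max_{c\ne\theta_0}\ \frac1M\sum_m\|b_m\|\cos\psi(c,\theta_m).\tag{9}$$

*If $\Lambda\le0$, the set collapses. If $\Lambda>0$, then $\theta_0$ is not a mean.*

*Proof.* See Appendix C. □

Criteria based on directional derivatives are standard for sticky means [9]–[11]. Here the criterion is global because of (5), although $V$ need not be convex.

The sign of $\Lambda$ is unchanged when all the $b_m$ are multiplied by $\lambda>0$, that is, when each $1+\tau_i$ is raised to the power $\lambda$. Collapse therefore occurs at arbitrarily high signal powers.

### B. Smallest collapsing sets

**Proposition 4** (Six and three)**.** *For every rank $k$, the following statements hold.*

1) *Suppose that the $b_m$ are proportional, as they are for homoscedastic batches. A set of at most five descriptors never collapses. Six descriptors with mutually orthogonal subspaces and equal $b_m$ do collapse.*

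2) *In general, a set of at most two descriptors never collapses. If $n\ge3$ and $p\ge3k$, some sets of three descriptors with positive textures collapse.*

*Proof.* See Appendix C. □

## V. Riemannian clustering

*K-means* seeks a partition $S_1,\dots,S_K$ and centers $c_1,\dots,c_K$ that minimize the within-cluster sum of squares (WCSS), $\sum_l\sum_{m\in S_l}d^2(c_l,\theta_m)$. Its update step replaces each center by a mean of its cluster. Its assignment step sends each descriptor to a nearest center.

### A. A finite-sample condition for collapse

The next result applies to any descriptors and involves only their pairwise overlaps. For $\rho,\varepsilon\in[0,1]$ and an integer $j\ge1$, define

$$\Psi(\rho,\varepsilon)=\big(\arccos^2\sqrt\varepsilon+2\arccos^2\sqrt\rho\big)^{1/2},$$

$$\Psi_j=\Psi\Big(\sqrt{\rho^2+\tfrac{1-\rho^2}{j}},\ \varepsilon+\tfrac{1-\varepsilon}{j}\Big).$$

**Proposition 5** (Collapse of *K-means*)**.** *Suppose that $\Psi(\rho,\varepsilon)>\pi/2$ and that, for all $m\ne m'$,*

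$$\frac{\mathrm{Tr}(P_mP_{m'})}{k}\le\rho^2,\qquad\frac{b_m^Tb_{m'}}{\|b_m\|\|b_{m'}\|}\le\varepsilon,\qquad\frac{\|b_m\|}{\|b_{m'}\|}\le\kappa.$$

*Choose $j$ such that $\Psi_j>\pi/2$, and set $j'=(j-1)(1+\kappa/|\cos\Psi_j|)$. Then:*

1) *For each $c\ne\theta_0$, at most $j-1$ descriptors satisfy $d(c,\theta_m)\le d(\theta_0,\theta_m)$.*

2) *Every subset of at least $j'$ descriptors collapses.*

3) *Let $M\ge Kj'$. From any partition, one update and one assignment send all but at most $(K-1)(j-1)$ descriptors to a center equal to $\theta_0$. For a minimizer of the WCSS, these descriptors form a single cluster.*

*Proof.* See Appendix D. □

### B. Phase transition

We now estimate the descriptors from data, as in [4]. Fix $k$ and $K\ge2$, and make the following assumptions.

- *Classes:* batch $m$ has subspace $\Pi_{y_m}$, where $y_m\in\{1,\dots,K\}$. For a fixed $\zeta>0$, each class has at least $\zeta M$ batches, and $\|\Pi_y-\Pi_{y'}\|_F\ge\zeta$ for $y\ne y'$.
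- *Textures:* the batches are independent. Given its textures, each batch follows (1), with $\tau_i=\underline\tau+(p/n)\,t_i$ for a fixed $\underline\tau\ge0$. The $t_i\ge0$ are i.i.d. with a fixed law whose moments are all finite.
- *Dimensions:* $n\to\infty$, $p/n\to\infty$, $\log(p/n)=o(M)$, and $M\le n^{C}$ for a fixed $C$.
- *Descriptors:* $\theta_m$ is any global maximizer of the likelihood (1) of batch $m$, over $P$ and $\tau\in[0,\infty)^n$.

Only two features of the texture law will matter. They are the *batch SNR* $\mu=\mathbb E[t_i]>0$ and the *duty cycle* $\varepsilon=\mathbb P(t_i>0)$. Log-normal textures, as simulated in [4], have $\varepsilon=1$, while impulsive signals have small $\varepsilon$. Set

$$\rho=\frac{\mu}{1+\mu},\qquad L=\frac12\log\frac pn,\qquad\mu_c(\varepsilon)=\cot^2\sqrt{\frac{\pi^2}{8}-\frac12\arccos^2\sqrt\varepsilon}.\tag{10}$$

A partition *recovers the classes* if, after relabeling, it misclassifies $o(M)$ batches.

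**Proposition 6** (Phase transition)**.** *With probability tending to one, the following statements hold.*

1) *If $\mu<\mu_c(\varepsilon)$, every minimizer of the Fisher-Rao WCSS puts all but $O(1)$ batches in one cluster with center $\theta_0$. From any partition, including the true one, one K-means iteration sends all but $O(1)$ batches to a center equal to $\theta_0$.*

2) *If $\mu>\mu_c(\varepsilon)$, every minimizer of the Fisher-Rao WCSS recovers the classes.*

3) *For every $\mu>0$ and every fixed $\beta\ge0$, every minimizer of the WCSS for the decoupled squared distance*

$$\varphi(P,P')^2+\frac{\beta}{nL^2}\|\log\tau-\log\tau'\|^2\tag{11}$$

*recovers the classes. In (11), estimated textures are clipped from below at a fixed positive value, so that their logarithms exist.*

*Proof.* See Appendix E. □

The choice $\beta=0$ is the subspace-only method of [4]. When $\varepsilon<1$, the factor $nL^2$ has the order of the normalization in [4, Eq. (31)].

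### C. Numerical values

Table I evaluates (10). The proof shows that $\rho$ is the limiting squared cosine of each principal angle between the estimated and true subspaces. The last row is thus the accuracy that individual batches must reach for Fisher-Rao clustering to work.

| Duty cycle $\varepsilon$ | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| Critical batch SNR $\mu_c$ | 0.246 | 0.486 | 1.57 | 5.91 |
| Critical squared cosine $\rho$ | 0.197 | 0.327 | 0.611 | 0.855 |

TABLE I: Threshold of Fisher-Rao *K-means*. The decoupled metric succeeds for every $\mu>0$.

As $\varepsilon\to0$, we have $\mu_c\sim2/(\pi\sqrt\varepsilon)$. For impulsive signals, collapse therefore occurs even when every batch estimates its subspace accurately. Sorting the textures within each batch cannot lower the threshold below $\mu_c(1)$, since Proposition 5 with $\varepsilon=1$ places no condition on the directions of the $b_m$.

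## VI. Conclusion

The Fisher-Rao distance of the heteroscedastic signal model can be computed, but its means can lose all information about the signal. For maximum likelihood descriptors, this produces a sharp clustering threshold at which the decoupled metric of [4] suffers no such loss.

The recovery statements concern global minimizers of the WCSS, and the case $\mu=\mu_c$ is not treated. When $p$ and $n$ are comparable, Proposition 5 still applies, but the exact threshold for the MLE remains open.

## Appendix

### A. Proof of Proposition 1

Multiplying $\alpha$ by a constant in $[0,1]$ does not increase length, so $D$ is nondecreasing in $\varphi$. A path of parameters gives a path $(r,\alpha)$ of the same length, where $\alpha$ is the accumulated length of the subspace component. Its final angle is at least $\varphi(P,Q)$, whence $d\ge D$.

Conversely, in a path $(r,\alpha)$ we may replace $\alpha$ by its accumulated variation, rescaled to end at $\varphi$. Lifting this path along a minimizing geodesic of $\mathrm{Gr}_{p,k}$ gives $d\le D$. The rest of 1) follows from $D\ge\|a-b\|$, and by appending a straight segment or a rotation at fixed $r$ to a path.

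For 2), equip $\mathbb R^n\times\mathbb R$ with the metric $\|dr\|^2+(f+\eta^2)d\alpha^2$, where $\eta>0$. The warping function $\sqrt{f+\eta^2}$ is smooth, positive and convex. This simply connected manifold is therefore complete with nonpositive curvature [13]. Straight lines at fixed $\alpha$ are geodesics, so its distance $D_\eta$ has both convexity properties [14, Ch. II.1–II.2]. Replacing each $r_i$ by $|r_i|$ preserves lengths, and hence $D\le D_\eta\le D+\eta\varphi$. Letting $\eta\to0$ proves 2).

For 3), replace $f(r)$ by the smaller quantity $\|r\|^2$. In polar coordinates $r=\varrho\omega$, this gives the cone metric

$$d\varrho^2+\varrho^2(\|d\omega\|^2+d\alpha^2).$$

Since $\psi<\pi$, its squared distance $D_0^2$ is the right-hand side of (5) [14, Ch. I.5]. This proves (5).

Along the cone geodesic, $r$ is a nonnegative combination of $a$ and $b$, with $\|r\|\le\max(\|a\|,\|b\|)$. If all its entries remain at most $\eta$, then

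$$D\le\frac{\sinh\eta}{\eta}\,D_0.\tag{12}$$

For fixed $T$ and small $s$, passing through $Tsb$ thus gives

$$D(sa,b,\varphi)\le\|b\|+s\big(D_0(a,Tb,\varphi)-T\|b\|\big)+o(s).$$

The bracket tends to $-\|a\|\cos\psi$ as $T\to\infty$. Together with (5), this proves (6).

### B. Proof of Proposition 2

*Bounds.* The speed of a path is the Euclidean norm of the $n$ hyperbolic speeds of the paths $(r_i,\alpha)$. Minkowski's inequality gives $D\ge\delta$.

Let $h_i$ be the smallest radius on the hyperbolic geodesic from $(a_i,0)$ to $(b_i,\varphi)$. Set $A_i=a_i+b_i-2h_i$ and $B_i=\varphi\sinh h_i$. The radial and angular lengths of this geodesic are at least $A_i$ and $B_i$, so $\delta_i^2\ge A_i^2+B_i^2$. Moving from $a$ to $h$, rotating, and moving to $b$ gives

$$D\le\|a-h\|+\|B\|+\|b-h\|\le\sqrt3\,\big(\|A\|^2+\|B\|^2\big)^{1/2}\le\sqrt3\,\delta.$$

*Convex program.* We have $|a_i-b_i|\le A_i$ and

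$$\varphi\sinh\max(a_i,b_i)\le B_i+A_i\varphi\cosh R.$$

The linear path therefore gives $D\le(1+\varphi\cosh R)\,\delta$. Applying this to $J$ pieces proves the upper bound in (8). For the lower bound, truncate the radii of any path at $R$ and cut it at the angles $j\varphi/J$. The objective is convex because each $\delta_i$ is nonnegative and convex, by Proposition 1 with $n=1$.

*Sharpness.* Fix a small $\varphi>0$ and take

$$a=(R,0,\eta\mathbf 1_N),\qquad b=(0,R,\eta\mathbf 1_N),\qquad\eta\sqrt N=R/\varphi,$$

with $R\to\infty$ and $\eta\to0$. Then $\delta\le(\sqrt3+o(1))R$.

Consider a path of length at most $4R$. Let $t_1$ be the first time at which $r_1\le\sqrt R$, and $t_2$ the last time at which $r_2\le\sqrt R$. Before $t_1$ and after $t_2$, the total rotation is at most $4R/\sinh\sqrt R=o(1)$. Hence $t_1<t_2$, and a rotation of $\varphi-o(1)$ occurs between these times.

The two outer parts each have length at least $R-\sqrt R$. The last $N$ coordinates always have norm at least $R/\varphi-4R$, so the middle part has length at least $(1-4\varphi-o(1))R$. Thus $D\ge(3-4\varphi-o(1))R$. Letting $\varphi\to0$ concludes.

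### C. Proof of Propositions 3 and 4

By (5), every $c=(Q,a)\ne\theta_0$ satisfies

$$V(c)-V(\theta_0)\ge\|a\|^2-2\|a\|\Lambda,$$

which is positive if $\Lambda\le0$. If $(Q,a)$ attains (9) with $\|a\|=1$, then (6) gives $V(Q,sa)=V(\theta_0)-2s\Lambda+o(s)$. This proves Proposition 3.

Proposition 4 needs a subspace version of Ball's complex plank theorem [15]. We adapt the maximization argument of [16], [17].

**Lemma 1.** *For any $P_1,\dots,P_M\in\mathrm{Gr}_{p,k}$, there is a $Q\in\mathrm{Gr}_{p,k}$ whose principal angles with every $P_m$ all satisfy $\cos^2\vartheta\ge1/M$.*

*Proof.* Assume $M\ge2$ and write $P_m=U_mU_m^H$. Let $U$ maximize $\prod_m|\det(U_m^HU)|$ subject to $U^HU=I_k$. The maximum $C_0$ is positive.

Let $\vartheta\in(0,\pi/2)$ be a principal angle between $U$ and some $U_m$. Take principal vectors as the columns of $U$, so that $u_1=w\cos\vartheta+e\sin\vartheta$. Here $w$ and $e$ are unit vectors orthogonal to $u_2,\dots,u_k$, with $P_mw=w$ and $P_me=0$. The polynomial

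$$F(z)=\prod_{m'}\det\big(U_{m'}^H[e+zw,u_2,\dots,u_k]\big)$$

vanishes at $0$. It satisfies $|F(z)|\le C_0(1+|z|^2)^{M/2}$, with equality at $z_0=\cot\vartheta$.

The maximum principle for $F(z)/z$ shows that $(1+x^2)^{M/2}/x$ is at least its value at $z_0$ for all $x\ge z_0$. This function is strictly decreasing for $x^2<1/(M-1)$. Hence $\cot^2\vartheta\ge1/(M-1)$, as required. □

*Sets that do not collapse.* Suppose that the $b_m$ are proportional and $M\le5$. Take $c=(Q,b_1)$, with $Q$ from Lemma 1. All angles are at most $\sqrt2\arccos(1/\sqrt5)<1.566<\pi/2$, so $\Lambda>0$.

For two arbitrary descriptors, take the midpoint of the subspaces and the midpoint of the texture directions. Both angles are at most $\sqrt3\pi/4<\pi/2$, so again $\Lambda>0$.

*Sets that collapse.* For $0<\lambda<2$, the function $h_\lambda(v)=\cos(\lambda\arccos\sqrt v)$ is increasing and concave on $[0,1]$. Indeed, its derivative at $v=\cos^2\vartheta$ is $\lambda\sin(\lambda\vartheta)/\sin(2\vartheta)$. This increases with $\vartheta$, because $x\cot x$ decreases on $(0,\pi)$.

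Fix $c=(Q,a)\neq\theta_0$ and let $v_m=\mathrm{Tr}(QP_m)/k$. For orthogonal subspaces, $\sum_mv_m\le1$. With six of them, (3) gives

$$\frac16\sum_m\cos\psi(c,\theta_m)\le h_{\sqrt2}(1/6)<0.$$

Now take three orthogonal subspaces, and vectors $b_m$ of equal norm with disjoint supports. The squared cosines $v'_m$ between $a$ and $b_m$ also sum to at most one. By convexity,

$$\psi(c,\theta_m)^2\ge3\arccos^2\sqrt{(v'_m+2v_m)/3}.$$

The average cosine is therefore at most $h_{\sqrt3}(1/3)<0$. Since $\Lambda$ is continuous, it remains negative when the textures are made slightly positive.

### D. Proof of Proposition 5

If $j$ unit vectors have pairwise inner products at most $\gamma$, their average has norm at most $\sqrt{\gamma+(1-\gamma)/j}$. Apply this to the $P_m/\sqrt k$, and to the $b_m/\|b_m\|$, for any $j$ descriptors.

For each $c\ne\theta_0$, the Cauchy-Schwarz inequality, (3) and Jensen's inequality then show that the average of $\psi(c,\theta_m)^2$ over these descriptors is at least $\Psi_j^2$. Hence at most $j-1$ descriptors have $\psi(c,\theta_m)<\Psi_j$. By (5), all the others are strictly closer to $\theta_0$ than to $c$. This proves 1).

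For a subset of size $N\ge j'$, the sum in (9) is at most

$$\big((j-1)\kappa-(N-j+1)|\cos\Psi_j|\big)\min_m\|b_m\|\le0.$$

Proposition 3 gives 2).

If $M\ge Kj'$, the largest cluster collapses. One updated center is therefore $\theta_0$, and 1) bounds the number of descriptors assigned to each center different from $\theta_0$. A WCSS minimizer has means as centers and uses nearest assignments, so the same bound applies to it. Finally, a minimizer cannot have two centers at $\theta_0$: merging their clusters and placing the freed center on one of their descriptors would lower the WCSS.

### E. Proof of Proposition 6

Throughout, the $O(\cdot)$ and $o(\cdot)$ estimates are uniform over batches and pairs of batches. They hold on an event of probability tending to one. Let $I_m$ be the set of samples of batch $m$ with $t_i>0$, and set $\varphi_0=\sqrt2\arccos\sqrt\rho$.

The first lemma describes the MLE. The corresponding limiting angle is known for ordinary PCA [18].

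**Lemma 2.** *For all $m\ne m'$ and all $y$,*

$$\mathrm{Tr}(P_m\Pi_y)=\rho\,\mathrm{Tr}(\Pi_{y_m}\Pi_y)+o(1),$$

$$\mathrm{Tr}(P_mP_{m'})=\rho^2\,\mathrm{Tr}(\Pi_{y_m}\Pi_{y_{m'}})+o(1),$$

$$\varphi(P_m,\Pi_{y_m})=\varphi_0+o(1),\qquad\|b_m-L\mathbf 1_{I_m}\|=o(L\sqrt n).$$

*Moreover, $|I_m|/n\to\varepsilon$ and $|I_m\cap I_{m'}|/n\to\varepsilon^2$.*

*Proof.* An average of $n$ i.i.d. variables with all moments finite deviates from its mean by a fixed amount with probability smaller than any power of $1/n$. Since $M\le n^C$, all the laws of large numbers used here are uniform. This gives the last assertion.

*Subspaces.* Write one batch as $X=\sqrt{p\mu}\,UB^H+Z$. The $i$th row of $B$ is $\sqrt{\tau_i/(p\mu)}\,g_i^H$, and the $g_i\in\mathbb C^k$ and $Z\in\mathbb C^{p\times n}$ are standard Gaussian. Then $B^HB=I_k+o(1)$.

Standard Gaussian matrix bounds [19, Ch. 4] give $\|Z^HZ/p-I_n\|=O(\sqrt{n/p})$ and $\|U^HZ\|=O(\sqrt n)$, except with probability exponentially small in $n$. Therefore

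$$X^HX/p=I_n+\mu BB^H+E,\qquad\|E\|=O(\sqrt{n/p}).\tag{13}$$

Thus $XX^H/p$ has $k$ eigenvalues equal to $1+\mu+o(1)$, and the others are at most $1+o(1)$. Up to $o(1)$, an orthonormal basis of its leading eigenspace is $XB/\sqrt{p(1+\mu)}$.

For a candidate basis $U'$, let $q_i=\|U'^Hx_i\|^2$. The likelihood is maximized in $\tau$ at $1+\hat\tau_i=\max(1,q_i/k)$, as in [3]. Up to a constant, the resulting log-likelihood is

$$\sum_i\big[(q_i-k)_+-k\log\max(1,q_i/k)\big].$$

Since $\sum_iq_i=O(p)$, Jensen's inequality shows that this differs from $\sum_iq_i$ by $O(nL)=o(p)$, uniformly in $U'$. By the spectral gap, the MLE has a basis

$$\hat U=\frac{XB}{\sqrt{p(1+\mu)}}+o(1)=\sqrt\rho\,U+\sqrt{1-\rho}\,\frac{ZB}{\sqrt p}+o(1).\tag{14}$$

Given the matrices $B$, the matrices $ZB/\sqrt p$ of different batches are independent and Gaussian, with independent rows of covariance $O(1/p)$. Their inner products with each other and with the class bases are uniformly $o(1)$. The three subspace assertions follow.

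*Weak samples.* Set $Y=X^H\hat U$, whose squared row norms are the $q_i$, and $W=\mathrm{diag}(\hat\tau_i/(1+\hat\tau_i))$. For fixed $\hat\tau$, the basis $\hat U$ maximizes $\mathrm{Tr}(U'^HXWX^HU')$. Hence

$$XWX^H\hat U=p\,\hat U\Omega,\qquad\Omega=Y^HWY/p.$$

Since $(1-W_{ii})q_i\le k$, we have $\Omega=(1+\mu)I_k+o(1)$. Multiplying by $X^H/p$ and using (13) gives

$$Y\Omega-WY=\mu BB^HWY+EWY.$$

The $i$th row on the left has norm at least $(\mu-o(1))\sqrt{q_i}$. The rows of $B$ outside $I_m$ have total squared norm $O(n/p)$, and $\|Y\|_F^2=O(p)$. Consequently $\sum_{i\notin I_m}q_i=O(n)$. Since $b_{m,i}^2\le q_i/k$, we obtain $\sum_{i\notin I_m}b_{m,i}^2=O(n)$.

*Strong samples.* Let $z_i=nq_i/(pk)$, so that $b_{m,i}=(L+\frac12\log z_i)_+$. By (13) and (14), $Y/\sqrt p=\sqrt{1+\mu}\,B+o(1)$. Hence

$$\sum_i\Big(\sqrt{z_i}-\sqrt{z_i^0}\Big)^2=o(n),\qquad z_i^0=\frac{t_i\|g_i\|^2}{k\rho}.$$

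The upward deviations satisfy $\sum_i(b_{m,i}-L)_+^2\le\sum_iz_i=O(n)$.

For the downward deviations, fix $\eta\in(0,1)$. We always have $L-b_{m,i}\le L$, and $L-b_{m,i}\le\frac12\log(1/\eta)$ when $z_i\ge\eta$. The number of $i\in I_m$ with $z_i<\eta$ is at most $n\,\mathbb P(0<z_i^0<4\eta)+o(n)$. Letting $n\to\infty$ and then $\eta\to0$ concludes. □

The second lemma concerns the gain of a center over pure noise,

$$\Delta(a,b,\varphi)=\|b\|-D(a,b,\varphi).$$

By Proposition 1, $|\Delta|\le\|a\|$.

**Lemma 3.** *Let $a,b\ne0$.*

a) *If $\Delta(a,b,\varphi)\ge0$, then $\tanh\big(\|a\|/(2\sqrt n)\big)\le\cos\varphi$.*

b) *If $0<\lambda\le1$, then $0\le\Delta(a,b,\varphi)-\Delta(a,\lambda b,\varphi)\le\|a\|^2/(2\lambda\|b\|)$.*

c) *If $\varphi<\varphi'$ and $\Delta(a,b,\varphi')>0$, then*

$$\Delta(a,b,\varphi)\ge\Big(1+\frac{\varphi'^2-\varphi^2}{2}\Big)\Delta(a,b,\varphi').$$

*Proof.* a) Convexity of $\sinh^2\sqrt x$ gives $f(r)\ge n\sinh^2(\|r\|/\sqrt n)$. Thus $D/\sqrt n$ is at least the hyperbolic distance between points of radii $s=\|a\|/\sqrt n$ and $u=\|b\|/\sqrt n$ at angle $\varphi$. By the law of cosines, this distance is at most $u$ only if $\tanh(s/2)\le\tanh u\cos\varphi$.

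b) The lower bound is the triangle inequality. For the upper bound, write $\Delta_\lambda=\Delta(a,\lambda b,\varphi)$ and

$$G(\lambda)=\frac{\|a\|^2+\lambda^2\|b\|^2-D(a,\lambda b,\varphi)^2}{2\lambda\|b\|}=\Delta_\lambda+\frac{\|a\|^2-\Delta_\lambda^2}{2\lambda\|b\|}.$$

The first numerator is concave in $\lambda$ by Proposition 1, and vanishes at $0$. Hence $G$ is nonincreasing, and $\Delta_1\le G(1)\le G(\lambda)$.

c) Take a path from $(a,0)$ to $(b,\varphi')$ of length $\ell<\|b\|$, parametrized by arc length. Then $\|r(t)\|\ge\|b\|-\ell+t$, so $\int dt/f\le1/(\|b\|-\ell)$. The Cauchy-Schwarz inequality gives

$$\int f\dot\alpha^2\,dt\ge\varphi'^2(\|b\|-\ell).$$

Multiplying $\alpha$ by $\varphi/\varphi'$ shortens the path by at least $\frac12(1-\varphi^2/\varphi'^2)\int f\dot\alpha^2\,dt$. Let $\ell$ tend to $D(a,b,\varphi')$. □

**Proof of 1).** The condition $\mu<\mu_c(\varepsilon)$ is equivalent to $\Psi(\rho,\varepsilon)>\pi/2$. By Lemma 2, Proposition 5 applies with $\kappa=2$ and slightly larger overlap bounds. Its constants $j$ and $j'$ do not depend on $n$.

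**Proof of 2).** We compare an arbitrary set of centers with centers placed on the true subspaces.

*Step 1: near orthogonality.* Change each $I_m$ by $o(n)$ elements so that all have size $n_1=\lfloor\varepsilon n\rfloor$. Lemma 2 remains valid. Let $e_m$ be the unit vector along $\mathbf 1_{I_m}-(n_1/n)\mathbf 1$, with $e_m=0$ if $\varepsilon=1$.

By Lemma 2, each of the families $(e_m)$ and $(P_m-\rho\Pi_{y_m})$ has bounded norms and pairwise inner products $o(1)$. Their Gram matrices thus have norm $o(M)$. By Markov's inequality, uniformly over $(Q,a)$, all but $o(M)$ batches satisfy

$$|a^Te_m|\le o(1)\|a\|,\qquad\mathrm{Tr}(QP_m)=\rho\,\mathrm{Tr}(Q\Pi_{y_m})+o(1).\tag{15}$$

Call the center $(Q,a)$ *wrong* for batch $m$ if $\|Q-\Pi_{y_m}\|_F\ge\zeta/2$. Set

$$\varphi_1=\sqrt2\arccos\sqrt{\rho\,(1-\zeta^2/(8k))}>\varphi_0.$$

By (3), a batch satisfying (15) has

$$\varphi(Q,P_m)\ge\begin{cases}\varphi_0-o(1)&\text{always},\\ \varphi_1-o(1)&\text{if the center is wrong}.\end{cases}\tag{16}$$

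*Step 2: scores.* Minimizing the WCSS amounts to maximizing the sum of the scores

$$\Gamma_m(c)=\frac{\|b_m\|^2-d^2(c,\theta_m)}{2nL\sqrt\varepsilon},$$

each evaluated at the center assigned to batch $m$.

By Lemma 2 and (3), the distances $\varphi(P_m,P_{m'})$ are at least $2\varphi_*$ for some fixed $\varphi_*\in(0,\pi/2)$. Define $A$ by $\tanh(A/2)=\cos\varphi_*$. For each center, at most one batch has $\varphi(Q,P_m)<\varphi_*$, and its score is at most $O(L)=o(M)$. By Lemma 3a), every other batch has a negative score unless $\|a\|\le A\sqrt n$.

Choose $R\to\infty$, with $R\le L$, so slowly that $\|(R/L)b_m-R\mathbf 1_{I_m}\|=o(\sqrt n)$. Since $\|b\|^2-D^2=\Delta(2\|b\|-\Delta)$, Lemma 3b) gives, uniformly for $\|a\|\le A\sqrt n$,

$$\Gamma_m(c)=\frac{\Delta(a,R\mathbf 1_{I_m},\varphi(Q,P_m))}{\sqrt n}+o(1)\le A+o(1).\tag{17}$$

*Step 3: the best constant texture.* Define

$$H(\varphi)=\frac1{\sqrt n}\max_{0\le s\le A}\Delta(s\mathbf 1,R\mathbf 1_{I_m},\varphi).$$

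This function does not depend on $m$. It is nonnegative, nonincreasing and $\sinh A$-Lipschitz.

We claim that $H(\varphi_0)$ is bounded away from zero. The angle $\psi_n$ given by (4) for $\mathbf 1$, $\mathbf 1_{I_m}$ and $\varphi_0$ tends to $\Psi(\rho,\varepsilon)<\pi/2$. Fix $\eta\in(0,A]$, and take $b'=\eta\mathbf 1_{I_m}$ and $a=s\mathbf 1$ with $\|a\|=\|b'\|\cos\psi_n$. Their cone distance is $\|b'\|\sin\psi_n$.

Along the cone geodesic, $\|r\|\le\|b'\|$, and $r$ takes its largest value at every index of $I_m$. All its entries are therefore at most $\eta$. By (12) and Lemma 3b),

$$H(\varphi_0)\ge\eta\sqrt{n_1/n}\,\Big(1-\frac{\sinh\eta}{\eta}\sin\psi_n\Big).$$

A small fixed $\eta$ proves the claim. Lemma 3c) now gives $H(\varphi_0)-H(\varphi_1)\ge\gamma$ for some fixed $\gamma>0$.

*Step 4: comparison.* Let $s^*$ attain $H(\varphi_0)$. By (17), the true partition with centers $(\Pi_y,s^*\mathbf 1)$ has total score $MH(\varphi_0)-o(M)$.

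Consider any center with $\|a\|\le A\sqrt n$. Average $a$ over the permutations that preserve $I_m$. By convexity and permutation invariance of $D$, this does not decrease the gain in (17). The average is $s\mathbf 1+(a^Te_m)e_m$, where $s\in[0,A]$ is the mean entry of $a$.

Hence a batch satisfying (15) has score at most $H(\varphi(Q,P_m))+o(1)$. Suppose that $N$ batches are assigned to wrong centers. Then (16), Step 2 and $H\ge0$ bound the total score by

$$MH(\varphi_0)-\gamma N+o(M).$$

A minimizer of the WCSS therefore has $N=o(M)$.

Each center is at Frobenius distance less than $\zeta/2$ from at most one class subspace. Each class has at least $\zeta M$ batches, so it needs such a center. The $K$ centers are thus in bijection with the $K$ classes, and at most $N$ batches are misclassified.

**Proof of 3).** The vector of clipped log-textures differs from $2b_m$ by $O(1)$ in each entry. After division by $L\sqrt n$, it equals $v_0+\nu e_m+o(1)$, where

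$$v_0=2\varepsilon\mathbf 1/\sqrt n,\qquad\nu=2\sqrt{\varepsilon(1-\varepsilon)}.$$

Step 1 does not use the condition $\mu>\mu_c$, and its first estimate holds for all vectors in $\mathbb R^n$. For any center, the texture term of (11) is therefore at least $\beta\nu^2-o(1)$ for all but $o(M)$ batches. The center $v_0$ attains $\beta\nu^2+o(1)$ for every batch.

By (16), a configuration with $N$ batches assigned to wrong centers has WCSS at least

$$M(\varphi_0^2+\beta\nu^2)+N(\varphi_1^2-\varphi_0^2)-o(M).$$

The true partition attains $M(\varphi_0^2+\beta\nu^2)+o(M)$. Hence a minimizer has $N=o(M)$, and we conclude as in Step 4.
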